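# On the adjusted error of forecasts that carry no information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *adjusted error* $E_p^w$ compares a forecast with an energy use profile after rearranging the forecast by the best permutation that moves no entry more than $w$ places. We ask how well a forecast can score when the $n$ readings are independent and identically distributed, so that there is no timing to predict.

Suppose that $1<p<\infty$, that $n\ge w^2$, and that the readings have a continuous positive density $f$ on a compact interval. We prove that, as $w\to\infty$, the least $L^p$ error per reading of a forecast independent of the readings is asymptotic to
$$\frac{\kappa_p}{2\pi}\Big(\int f^{1-p}\Big)^{1/p}\frac{\log w}{w}.$$
Here $\kappa_p$ is the value of a control problem for a bounded martingale, and $\kappa_2=\sqrt3\,\Gamma(1/3)^3/(2^{10/3}\pi)$. Sawtooth forecasts attain this asymptotically. Forecasting with an independent second profile gives asymptotically twice the error.

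Geometrically, this is a sharp constant for planar random matching with a hard limit on the displacement in one coordinate.

## 1 Introduction

The adjusted error of Haben et al. [9] scores a household energy forecast after applying the most favourable $w$-local permutation to it. Charlton, Vukadinović Greetham and Singleton [7] compute it by shortest paths. They also introduce the *permutation merge* (PM) forecast, which best fits $N$ past profiles under this error. Voß et al. [14] approximate that forecast by subgradient methods.

The uninformative forecast in [7] is flat, and gains nothing from rearrangement. However, a forecast can be uninformative without being flat: it can offer a spread of values and leave the permutation to place them. This raises two questions.

1. If the readings are independent and identically distributed, how small can the adjusted error be made?
2. In that setting, how much is gained by merging many past profiles instead of repeating one?

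We answer both to leading order, for large $w$ and $n\ge w^2$.

Plotting readings against time turns these into planar matching problems. Ajtai, Komlós and Tusnády [1] showed that $m$ random points in a square can be matched with typical displacement of order $\sqrt{\log m/m}$. Shor [12] showed that the displacement in one coordinate can moreover be kept *uniformly* of this order. Talagrand [13] strengthened the control on the other coordinate; see also [11]. After rescaling, these theorems account for the order $\log w/w$, which we do not claim as new. They do not give a constant.

For the squared Euclidean distance the constant was predicted in [6] and proved in [3], by linearising the problem. Armegioiu, Goldman, Grotto and Trevisan [4] recently obtained exact asymptotics for other powers of the Euclidean distance, using a control representation and a Monge–Ampère flow. Cheng et al. [8] study a linearised min-max problem. The closest work to ours is [4], and our limiting problem is of the same kind as theirs. The adjusted error, however, has a cost that is infinite outside a strip, so a single long edge invalidates a matching. We enforce this constraint by combining an adaptive dyadic construction, in the tradition of [1,12], with a truncation argument. To our knowledge no constant was previously known for this constraint.

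Section 2 states the main theorem. Section 3 defines $\kappa_p$ and evaluates $\kappa_2$. Section 4 constructs the potentials and flows that we need, and Section 5 uses them to prove the theorem. Section 6 treats the PM forecast, and Section 7 concludes.

## 2 The baseline problem

**Definition 1.** Let $\mathcal P(w,n)$ be the set of permutations $\sigma$ of $\{1,\dots,n\}$ with $|\sigma(i)-i|\le w$ for all $i$. The adjusted error is
$$E_p^w(\mathbf x,\mathbf y):=\min_{\sigma\in\mathcal P(w,n)}\Big(\sum_{i=1}^n|x_i-y_{\sigma(i)}|^p\Big)^{1/p}.$$
□

Throughout, $1<p<\infty$ and $p'=p/(p-1)$. The probability density $f$ is continuous and strictly positive on a compact interval and zero elsewhere.

**Definition 2.** Let $\mathbf X,\mathbf X'$ be independent profiles, each consisting of $n$ independent readings with density $f$. Put
$$R_1(w,n)^p:=\frac1n\inf_{\mathbf y\in\mathbb R^n}\mathbb E\,E_p^w(\mathbf X,\mathbf y)^p,\qquad R_2(w,n)^p:=\frac1n\,\mathbb E\,E_p^w(\mathbf X,\mathbf X')^p .$$
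□

By conditioning, a random forecast independent of $\mathbf X$ cannot beat $R_1$.

**Theorem 1.** *For $\nu=1,2$, as $w\to\infty$ and uniformly in $n\ge w^2$,*
$$R_\nu(w,n)\sim\nu\,\frac{\kappa_p}{2\pi}\Big(\int f^{1-p}\Big)^{1/p}\frac{\log w}{w},$$
*where the integral is over the support of $f$ and $\kappa_p\in(0,\infty)$ is given by Definition 3.* □

*Example 1.* Take uniform readings on $[0,1]$ and $p=2$. The best flat forecast has error $1/\sqrt{12}$ for every $w$. If $w+1$ divides $n$, sorting blocks of $w+1$ readings against their expected order statistics gives error $1/\sqrt{6(w+2)}$. Theorems 1 and 2 show that the optimum is asymptotically much smaller:
$$R_1(w,n)\sim\frac{\sqrt3\,\Gamma(1/3)^3}{2^{13/3}\pi^2}\,\frac{\log w}{w}=0.1673\ldots\,\frac{\log w}{w}.$$
□

## 3 A control problem for the constant

We first explain the idea informally. A matching must smooth out density fluctuations at every scale. A fluctuation with wave direction $\theta$ determines the component of the displacement along that direction, but leaves the perpendicular component free. We may choose the free component in the light of the displacement already accumulated at coarser scales. The displacement of a typical point therefore becomes a controlled martingale, indexed by logarithmic scale, whose time coordinate must stay in an interval.

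Let $B$ be Gaussian white noise on $[0,1]\times[0,\pi)$ with intensity $ds\,d\theta/\pi$, with its natural filtration in $s$. Write $e_\theta=(\cos\theta,\sin\theta)$ and $\zeta^\perp=(-\zeta_2,\zeta_1)$.

**Definition 3.** Let $\mathcal G_p$ be the space of integrals $\int a\,e_\theta\,dB$, where $a$ is real and predictable with $\mathbb E(\int a^2\,ds\,d\theta)^{p/2}<\infty$. Put $Z^0:=\int e_\theta\,dB$. A *control* is a random vector $Z=Z^0+Y^\perp$ with $Y\in\mathcal G_p$. Equivalently, $Z=\int g\,dB$ with $g\cdot e_\theta=1$ and the same integrability. Define
$$\kappa_p:=\inf\{\|Z_2\|_p: Z\text{ is a control and }|Z_1|\le1\text{ a.s.}\}.$$
□

A *cell* is a set $K=[s,s')\times\Theta$ with $\Theta$ an interval. Put $G_K:=\int_Ke_\theta\,dB$. We call $Y$ *simple* if it is a finite sum of terms
$$\chi(G_{K_1},\dots,G_{K_l})\,G_K, \tag{1}$$
where $\chi$ is smooth and bounded with bounded derivatives of all orders, each $K_i$ ends no later than $K$ starts, and $K$ ends before $1$. The $G_K$ generate the filtration. Hence, by the Burkholder–Davis–Gundy (BDG) inequalities, $\mathcal G_p$ is closed in $L^p$ and its simple elements are dense in it.

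**Theorem 2.** *We have $0<\kappa_p<\infty$, and*
$$\kappa_2=\frac{\sqrt3}{4}\int_1^\infty\frac{dy}{\sqrt{y^3-1}}=\frac{\sqrt3\,\Gamma(1/3)^3}{2^{10/3}\pi}=1.0516\ldots$$

*Proof.* Let $(U_s,V_s)$ be the martingale ending at a control $Z$, and write $d\langle U\rangle=\tau_1ds$ and $d\langle V\rangle=\tau_2ds$. For $a>0$ put $D_a(\theta)=a\cos^2\theta+a^{-1}\sin^2\theta$, so that $1/D_a$ has average $1$ over $\theta$. Cauchy–Schwarz and $g\cdot e_\theta=1$ give $g_1^2/a+ag_2^2\ge1/D_a$. Thus $\tau_1/a+a\tau_2\ge1$ for all $a$, which means
$$\tau_1\tau_2\ge1/4. \tag{2}$$
The choice $g^a=(a\cos\theta,a^{-1}\sin\theta)/D_a$ gives $\tau_1=a/2$ and $\tau_2=1/(2a)$.

If $|Z_1|\le1$ then $\mathbb E\langle U\rangle_1\le1$, while (2) gives $\langle U\rangle_1\langle V\rangle_1\ge1/4$. Jensen's inequality and BDG now give $\kappa_p>0$.

For finiteness, use $g^a$ with the feedback $a=(1-U_s^2)^2$, which gives a locally Lipschitz equation for $U$. By Itô's formula and Gronwall's lemma, $\mathbb E(1-U_s^2)^{-q}$ is bounded on $[0,1]$ for every $q$. So $U$ stays in $(-1,1)$ and $V_1$ has all moments.

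Now let $p=2$. We separate variables, as in the bounded-martingale problem of [5]. The even solution of $h''=8h^2$ with $h(0)=h_0>0$ satisfies $h'^2=\frac{16}3(h^3-h_0^3)$. It therefore blows up at
$$\pm\frac{\sqrt3}{4\sqrt{h_0}}\int_1^\infty\frac{dy}{\sqrt{y^3-1}}.$$
Choose $h_0$ so that these points are $\pm1$. The drift of $(1-s)^2h(U_s)+\langle V\rangle_s$ is
$$-2(1-s)h+4(1-s)^2h^2\tau_1+\tau_2, \tag{3}$$
which is nonnegative by (2). Apply this with $h$ replaced by $(1+\varepsilon)^{-2}h(\cdot/(1+\varepsilon))$, which solves the same equation and is smooth on $[-1,1]$. Letting $\varepsilon\to0$ gives $\mathbb EZ_2^2\ge h_0$.

Conversely, use $g^a$ with $a=1/(2(1-s)h(U_s))$. Then (3) vanishes, so our process is a nonnegative local martingale. Hence $U$ does not reach $\pm1$ before time $1$, and $\mathbb E\langle V\rangle_1\le h_0$. Thus $\kappa_2^2=h_0$. The integral is one third of the beta function at $(1/6,1/2)$, which gives the stated value. □

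By (2), relaxing $|Z_1|\le1$ to $\mathbb EZ_1^2\le1$ would give the value $1/2$. So the hard limit more than doubles the constant.

We need two further properties of the control problem.

**Lemma 1 (rescaling).** *Replacing $|Z_1|\le1$ by $|Z_1|\le\Lambda$ in Definition 3 gives the value $\kappa_p/\Lambda$.*

*Proof.* Let $D=\operatorname{diag}(\Lambda,1/\Lambda)$ and write $D^{-1}e_\theta=\varrho(\theta)e_{\theta'}$. Then $d\theta'=d\theta/\varrho^2$, so $dB'=dB/\varrho$ is a white noise in $(s,\theta')$ with the original intensity and filtration. If $Z=\int g\,dB$ is a control, then $DZ=\int\varrho Dg\,dB'$ and $\varrho Dg\cdot e_{\theta'}=1$. This is a bijection between the controls for $B$ and those for $B'$. □

**Lemma 2 (duality).** *Put $\Psi(\zeta)=|\zeta_1|+(p-1)|\zeta_2/p|^{p'}$. Then*
$$\kappa_p^p\le\sup_{Y\text{ simple}}\mathbb E[Y\cdot Z^0-\Psi(Y)].$$

*Proof.* Let $\Phi_M(\zeta)=|\zeta_2|^p+M(|\zeta_1|-1)_+^p$. Its convex conjugate satisfies $\Phi_M^*\ge\Psi$. By weak compactness, $\mathbb E\Phi_M(Z)$ has a minimiser among controls, and the minimum tends to $\kappa_p^p$ as $M\to\infty$. Averaging a minimiser $Z(B)$ with $-Z(-B)$, we may assume that it is odd in $B$.

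Then $Y:=\nabla\Phi_M(Z)$ lies in $L^{p'}$ and has mean zero. By martingale representation, $Y=\int(a\,e_\theta+a'e_\theta^\perp)\,dB$. Minimality gives $\mathbb E[Y\cdot\tilde Y^\perp]=0$ for all $\tilde Y\in\mathcal G_p$. Hence $a'=0$, so $Y\in\mathcal G_{p'}$, and also $\mathbb E[Y\cdot Z]=\mathbb E[Y\cdot Z^0]$. Therefore
$$\mathbb E\Phi_M(Z)=\mathbb E[Y\cdot Z-\Phi_M^*(Y)]\le\mathbb E[Y\cdot Z^0-\Psi(Y)].$$
Finally, approximate $Y$ in $L^{p'}$ by simple elements. □

## 4 Potentials and flows on the unit square

Let $F$ be the distribution function of a reading, and put $H(x):=((F^{-1})'(x))^p$. This function is continuous and positive on $[0,1]$, with integral $\bar H:=\int f^{1-p}$. Let $\lambda$ be Lebesgue measure on $Q=[0,1]^2$, whose points we write as $z=(t,x)$.

Consider a block of $m$ readings. Let $t_1<\dots<t_m$ be the order statistics of an independent uniform sample. The empirical measure $\mu$ of the points $(t_i,F(X_i))$ is that of $m$ independent uniform points in $Q$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
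$$\mathbb P(\max_i|t_i-i/m|>y)\le2e^{-2my^2}. \tag{4}$$
If $\nu=2$, construct $\mu'$ independently from $\mathbf X'$ in the same way. If $\nu=1$, put $\mu'=\lambda$. Set
$$\xi:=\mu-\mu',\qquad \ell:=\log m,\qquad r:=\sqrt{\nu\ell/(4\pi m)}.$$

Limits in this section are as $m\to\infty$. For a random function on $Q$, the norm $\|\cdot\|_q$ integrates over both $Q$ and the randomness. Vector fields are extended by zero outside $Q$, and divergences are distributions on $\mathbb R^2$.

### 4.1 Potentials

For $k\in\mathbb Z^2$ let $c_k(z)=\cos(\pi k_1t)\cos(\pi k_2x)$ and $\hat\xi(k)=\int c_k\,d\xi$. For a cell $K=[s,s')\times\Theta$, let $N(K)$ consist of those $k$ with $m^{s/2}\le|k|<m^{s'/2}$ whose argument modulo $\pi$ lies in $\Theta$. Define
$$\varphi_K(z):=\frac1r\sum_{k\in N(K)}\frac{\hat\xi(k)}{\pi^2|k|^2}\cos(\pi k\cdot z).$$
Write $\varphi_0$ for the potential of the full cell. It solves the Neumann problem $-\Delta\varphi_0=\xi/r$ with frequencies restricted to $|k|<\sqrt m$.

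For simple $Y$, define $\varphi_Y$ by replacing each term (1) with $\chi(\nabla\varphi_{K_1},\dots,\nabla\varphi_{K_l})\,\varphi_K$.

**Lemma 3.** *Let $Y$ be simple, let $\omega$ be smooth with compact support in the interior of $Q$, and put $\varphi=\omega\varphi_Y$.*

(a) *For an independent uniform point $z$, the triple $(z,\nabla\varphi_0(z),\nabla\varphi(z))$ converges in law to $(z,Z^0,\omega(z)Y)$, with $z$ independent of $B$. All its moments are bounded.*

(b) *There is $\eta>0$ with $\|D^j\varphi\|_q=O(m^{(j-1)(1/2-2\eta)})$ for all $j\ge1$ and $q<\infty$.*

(c) *If $\nu=1$ then $\sup_z|\mathbb E\varphi(z)|=o(r)$.*

*Proof.* For nonzero $k,k'$ we have
$$\mathbb E\,\hat\xi(k)\hat\xi(k')=\frac\nu{4m}\,\#\{T:k'=Tk\}, \tag{5}$$
where $T$ ranges over the four sign changes of the coordinates. Suppose that $(a_k)$ is supported on $0<|k|<\sqrt m$. Then $\sum|a_k|\le C\sqrt m(\sum a_k^2)^{1/2}$, so Bernstein's inequality bounds every $L^q$ norm of $\sum a_k\hat\xi(k)$ by $C_qm^{-1/2}(\sum a_k^2)^{1/2}$. Consequently, for $j\ge2$,
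$$\|\varphi_K\|_q\lesssim\ell^{-1/2}m^{-s/2},\qquad\|\nabla\varphi_K\|_q\lesssim1,\qquad\|D^j\varphi_K\|_q\lesssim\ell^{-1/2}m^{(j-1)s'/2}. \tag{6}$$
The product rule now gives (b), where $1-4\eta$ is the latest endpoint of a cell used in $Y$.

By (5), the covariance of $\nabla\varphi_K(z)$ and $\nabla\varphi_{K'}(z)$ at a fixed $z$ is
$$\frac1{\pi\ell}\sum_T\ \sum_{k\in N(K),\ Tk\in N(K')}\frac{k(Tk)^{\mathsf T}}{|k|^4}\sin(\pi k\cdot z)\sin(\pi Tk\cdot z).$$
The terms $T=\pm I$ contribute the constant $(\pi\ell)^{-1}\sum kk^{\mathsf T}/|k|^4$, summed over $N(K)\cap N(K')$. This tends to $\int_{K\cap K'}e_\theta e_\theta^{\mathsf T}\,ds\,d\theta/\pi$. What remains is $\ell^{-1}$ times sums of $\cos(2\pi k\cdot z)$, $\cos(2\pi k_1t)$ and $\cos(2\pi k_2x)$ with coefficients $O(|k|^{-2})$. By Parseval's identity, this remainder is $O(1/\ell)$ in $L^2(Q)$.

Each sample point contributes $O(\ell^{-1/2})$ to $\nabla\varphi_K(z)$. Lindeberg's theorem, applied conditionally on $z$, thus gives joint convergence of $z$ and any finite family $\nabla\varphi_K(z)$ to $z$ and the $G_K$. When we differentiate $\omega\chi\varphi_K$, the terms in which the derivative falls on $\chi$ or $\omega$ have norms $O(\ell^{-1})$ and $O(\ell^{-1/2})$ respectively, by (6). This proves (a).

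For (c), fix $z$ and one term (1). Write $\varphi_K(z)=\sum_iA(P_i)$, and write the argument of $\chi$ as $\sum_iA'(P_i)$, where the $P_i$ are independent uniform points. We have $\int A=0$. We also have $\int AA'=0$, because the two functions use disjoint ranges of $|k|$. Expand $\chi$ to first order in $A'(P_i)$, separately for each $i$. This bounds the absolute expectation by
$$Cm\int|A||A'|^2\le Cm\|A\|_2\|A'\|_2\|A'\|_\infty\lesssim m\cdot\frac{m^{-s/2}}{mr}\cdot\frac{\sqrt\ell}{mr}\cdot\frac{m^{s/2}}{mr}\lesssim r\ell^{-3/2}.$$
□

### 4.2 A flow that respects a hard limit

Fix $b=16(p+1)$, and let $\alpha$ be the power of two with $b\ell\le m\alpha^2<4b\ell$. Then $2\alpha\le\Lambda_0r$, where $\Lambda_0:=8\sqrt{\pi b}$. Divide $Q$ into columns of width $\alpha$. Let $\mu^\alpha$ be obtained from $\mu$ by spreading each point horizontally and uniformly across its column.

The next lemma is a flow version of the Shor–Talagrand bound, with a crude constant.

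**Lemma 4.** *There is a random field $(u,v)$ on $Q$ with $|u|\le\alpha$ and $\|v\|_{2p}=O(r)$, such that $\operatorname{div}(u,v)=\mu^\alpha-\lambda$ with probability $1-O(m^{-p})$.*

*Proof.* For a dyadic time interval $I$ with halves $I^-,I^+$, put $\Delta_I(A)=\mu(I^-\times A)-\mu(I^+\times A)$. Let $\tau_I$ be the tent function on $I$ of height $1/2$. The Haar expansion in $t$ reads
$$\mu^\alpha-\lambda=\partial_xv_*+\sum_{|I|>\alpha}\tau_I'(t)\,dt\,\Delta_I(dx), \tag{7}$$
where $v_*(t,x)=\mu([0,1]\times[0,x])-x$ has $\|v_*\|_{2p}=O(m^{-1/2})$.

We treat the levels $|I|=2^{-l}$ in increasing order of $l$. There are at most $\ell$ of them. Let $\mathcal F_l$ record all second coordinates of the points, together with the first $l$ binary digits of their first coordinates. Given $\mathcal F_l$, the measure $\Delta_I$ assigns independent random signs to atoms of mass $1/m$.

*Construction.* Let $u^{(l)}$ be the sum of the horizontal increments from earlier levels. Define the *slack* of a rectangle to be the infimum $d$ of $1-|u^{(l)}|/\alpha$ over it. Our construction will keep $d\ge(3/4)^l$.

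Call a dyadic rectangle $I\times J$ *admissible* if $|J|\,d(I\times J)^2\ge|I|$. In particular $I\times[0,1]$ is admissible. Starting from $[0,1]$, bisect $J$ whenever both halves are admissible. This gives an $\mathcal F_l$-measurable partition into admissible rectangles, all with $|J|\ge|I|$. On each of them set
$$u_l=\tau_I(t)\frac{\Delta_I(J)}{|J|},\qquad v_l=\tau_I'(t)\Big(\Delta_I(J\cap[0,x])-\frac{|J\cap[0,x]|}{|J|}\Delta_I(J)\Big).$$
The divergence of $(u_l,v_l)$ is the level-$l$ part of (7).

We make two exceptions. If $\mu(I\times J)>2|I||J|$, we set both increments to zero on this rectangle. If $|\Delta_I(J)|/|J|>\alpha d/2$, we set $u_l$ to zero on it. Thus $|u_l|\le\alpha d/4$, which maintains the bound on the slack. The field $(u,v)=(\sum u_l,\ v_*+\sum v_l)$ therefore has $|u|\le\alpha$.

*Exceptions are rare.* The first exception requires a dyadic square of side at least $\alpha$ whose mass exceeds twice its area. By Chernoff's bound this has probability $O(m^{1-b/3})$. Otherwise $\Delta_I(J)/|J|$ is a signed sum with conditional variance at most $2|I|/(m|J|)\le2d^2/m$. By Hoeffding's inequality, the second exception then has conditional probability at most $2m^{-b/16}$. There are at most $m$ rectangles in all, so the total probability is $O(m^{-p})$.

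*The vertical component.* Fix $z$ and a sign, and put $S_l=1\pm u^{(l)}(z)/\alpha$. Then $S_{l+1}=S_l(1+\epsilon_l)$. Here $\epsilon_l$ is conditionally symmetric, is at most $1/4$ in absolute value, and has conditional variance at most $1/(2b\ell)$. Hence, for every $q$,
$$\mathbb ES_l^{-q}\le(1+C_q/\ell)^l\le C_q'. \tag{8}$$

Suppose that the level-$l$ rectangle containing $z$ has $|J|=2^i|I|$. One of its halves is inadmissible, so $d(I\times J)^2<2^{1-i}$. On $I\times J$ the function $u^{(l)}$ is affine in $t$, and is constant in $x$ on dyadic intervals of length $|I|$. The slack is therefore a minimum over $2^{i+1}$ points determined by $z$, $l$ and $i$. By (8), this event has probability $O(2^{i-iq/2})$ for every $q$. So all moments of the aspect ratio $|J|/|I|$ are bounded.

Given $\mathcal F_l$, the increment $v_l(z)$ is a signed sum with variance at most $2|J|/(m|I|)$. Khintchine's inequality gives $\|v_l\|_{2p}=O(m^{-1/2})$. The $v_l(z)$ are martingale differences, so Burkholder's inequality gives $\|\sum_lv_l\|_{2p}=O(\sqrt{\ell/m})$. □

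We next replace the two measures by nearly constant densities. Put $\delta:=\ell^{-1/4}$.

**Lemma 5.** *On an event of probability $1-O(m^{-p})$ there are probability densities $\rho,\rho'$ on $Q$, with values in $[1-\delta,1+\delta]$, and a field $\mathbf j^\flat$, with the following properties. Quantities are taken to be zero off this event.*

(a) *There are couplings of $\mu$ with $\rho$, and of $\mu'$ with $\rho'$, whose horizontal displacement is at most $\alpha$ and whose vertical displacement has expected $p$th moment $O(m^{-p/2})$.*

(b) *We have $-\operatorname{div}\mathbf j^\flat=(\rho-\rho')/r$, $\ |j_1^\flat|\le\Lambda_0$ and $\|j_2^\flat\|_{2p}=O(1)$.*

(c) *We have $\mathbf j^\flat=\nabla\varphi_*-\nabla^\perp\psi_*$, where $\psi_*\in W_0^{1,2p}(Q)$, $\|\nabla\varphi_*\|_{2p}=O(1)$ and $\|\nabla\varphi_*-\nabla\varphi_0\|_2\to0$.*

*Proof.* We treat $\mu$. If $\nu=2$ we treat $\mu'$ in the same way and subtract. If $\nu=1$ we take $\rho'=1$.

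Call a rectangle *balanced* if the ratio of its mass to its area lies in $[1-\delta,1+\delta]$. Since $\delta^2\alpha m\ge\sqrt m$, all columns are balanced except with probability $O(me^{-\sqrt m/3})$. In each column, bisect the $x$-interval for as long as both halves are balanced. This terminates, because rectangles of area below $1/(2m)$ are never balanced. Let $\rho$ spread the mass of each final rectangle uniformly over it.

Let $\beta(z)$ be the height of the final rectangle containing $z$. Chernoff's bound gives $\mathbb P(\beta(z)=2^{-l})\le4\exp(-2^{-l}\sqrt m/6)$, so $\|\beta\|_q=O(m^{-1/2})$ for every $q$. This proves (a). Also $\mu^\alpha-\rho=\operatorname{div}(0,v')$ with $|v'|\le2\beta$. Together with Lemma 4, this proves (b).

For (c), reflect $\mathbf j^\flat$ to the torus of side $2$, with normal components odd and tangential components even, and take its Helmholtz decomposition. The Riesz transforms are bounded on $L^{2p}$, which gives the bounds on $\varphi_*$ and $\psi_*$. The function $\psi_*$ is odd in both variables, so it vanishes on $\partial Q$. By Parseval's identity it remains to show that
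$$\mathbb E\sum_{k\ne0}|k|^{-2}\big(\hat\rho(k)-\hat\mu(k)1_{|k|<\sqrt m}\big)^2=o(r^2),$$
where the expectation is restricted to our event.

For $|k|\le1/\alpha$, split $\rho-\mu=(\rho-\mu^\alpha)+(\mu^\alpha-\mu)$. The first part contributes $O(\|v'\|_2^2)=O(1/m)$. The coefficients of the second part are centred, with variance $O(\alpha^2|k|^2/m)$, so this part also contributes $O(1/m)$.

For $|k|>1/\alpha$, the density $\rho$ contributes at most $\alpha^2\delta^2$. By (5), the measure $\mu$ contributes $O(m^{-1}\log(\alpha\sqrt m))$. All of these terms are $o(r^2)$. □

### 4.3 Truncation

The following is a scalar version of the sharp truncation theorem of Müller [10]. We include a proof because we need the linear bound and the boundary condition.

**Lemma 6.** *Let $\psi\in W^{1,1}(\mathbb R^2)$ vanish outside $Q$, and let $A_1,A_2>0$ and $0<\varepsilon<1$. There are a Lipschitz function $\psi'$ vanishing outside $Q$ and a set $S\subseteq Q$ such that $|\partial_i\psi'|\le(1+\varepsilon)A_i$ for $i=1,2$, $\nabla\psi'=\nabla\psi$ almost everywhere off $S$, and*
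$$|S|\le C_\varepsilon\int\sum_{i=1}^2\big(|\partial_i\psi|/A_i-1\big)_+ .$$

*Proof.* Rescale the axes so that $A_1=A_2=1$. We use only the convexity of $Q$, which is preserved. Let $e$ be the integrand above and $\mathcal Me$ its maximal function. Distances below are $\ell^1$ distances.

Let $z$ be a Lebesgue point of $\psi$, and let $\Omega$ be a set of measure at least $\varepsilon^2L^2/16$ lying within distance $2L$ of $z$. Integrating $\nabla\psi$ along segments from $z$ gives
$$\frac1{|\Omega|}\int_\Omega|\psi(z)-\psi(y)|\,dy\le\frac1{|\Omega|}\int_\Omega|z-y|\,dy+C'_\varepsilon L\,\mathcal Me(z).$$
Put $S=\{z\in Q:\mathcal Me(z)>\varepsilon/(4C'_\varepsilon)\}$. The maximal inequality gives the bound on $|S|$.

Consider two Lebesgue points $z,z'\notin S$ at distance $L$. If both lie in $Q$, apply the estimate at both, taking for $\Omega$ the ball of radius $\varepsilon L/4$ about their midpoint. If $z\in Q$ and $z'\notin Q$, apply it at $z$, taking for $\Omega$ the part outside $Q$ of the ball of that radius about $z'$. This part is at least half of the ball. In either case $|\psi(z)-\psi(z')|\le(1+\varepsilon)L$. Now extend $\psi$ from these points with the same Lipschitz constant. □

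## 5 Reducing the baseline problem to the control problem

Theorem 1 follows from two lemmas. The first turns a control into a local permutation. The second turns the dual problem into a bound on all local permutations. In both we choose the block length $m$ so that $w\sim Lmr$ for a constant $L$. Then $m$ has order $w^2/\log w$, and
$$r=\frac{mr^2}{mr}\sim L\,\frac{\nu\log w}{2\pi w}. \tag{9}$$
In particular $n/m\to\infty$, uniformly in $n\ge w^2$.

**Lemma 7 (from controls to local permutations).** *Uniformly in $n\ge w^2$, we have $R_\nu(w,n)\le(1+o(1))\,\bar H^{1/p}\kappa_p\,\nu\log w/(2\pi w)$.*

*Proof.* Fix $0<\varepsilon<1$, and put $\Lambda=\Lambda_0/\varepsilon$ and $L=(1+7\varepsilon)\Lambda$. Split the profile into blocks whose lengths $m$ all satisfy $w\sim Lmr$. We match within each block, working on the event of Lemma 5 and the event that the maxima in (4) are at most $\alpha$. Otherwise we use the identity permutation, which contributes $O(m^{-p})=o(r^p)$ to the expected cost per reading.

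*Step 1: a nearly optimal flow.* By Lemma 1 there is a control $Z$ with $|Z_1|\le\Lambda$ and $\|Z_2\|_p\le(\kappa_p+\varepsilon)/\Lambda$. Given $\eta>0$, choose a simple $Y$ and a cutoff $\omega$ with $\|Z^0+\omega Y^\perp-Z\|_p\le\eta$. Put $\psi=\psi_*+\omega\varphi_Y$ and
$$\mathbf j=\mathbf j^\flat+\nabla^\perp\psi=\nabla\varphi_*+\nabla^\perp(\omega\varphi_Y).$$
By Lemmas 3 and 5, $(z,\mathbf j(z))$ converges in law to $(z,Z^0+\omega(z)Y^\perp)$, and $\|\mathbf j\|_{2p}$ is bounded.

*Step 2: enforcing the limit.* Apply Lemma 6 to $\psi$, with threshold $\Lambda+\Lambda_0$ for the first component of $\nabla^\perp\psi=\mathbf j-\mathbf j^\flat$ and a large threshold $M$ for the second. Put $\mathbf j'=\mathbf j^\flat+\nabla^\perp\psi'$. This field has the same divergence as $\mathbf j^\flat$, and almost everywhere
$$|j_1'|\le\Lambda_0+(1+\varepsilon)(\Lambda+\Lambda_0)\le(1+4\varepsilon)\Lambda. \tag{10}$$
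The integrand in Lemma 6 is at most
$$(|j_1|-\Lambda)_+/\Lambda+(|j_2|/M-\tfrac12)_++(|j_2^\flat|/M-\tfrac12)_+ .$$
Hence
$$\limsup_{m\to\infty}\mathbb E|S|\le C_\varepsilon\Big(\frac\eta\Lambda+\frac\eta M+\mathbb E\big(|Z_2|/M-\tfrac12\big)_++CM^{-2p}\Big).$$
The last two terms do not depend on $\eta$, and they are $o(M^{-p})$ as $M\to\infty$ because $Z_2\in L^p$.

Off $S$ we have $\mathbf j'=\mathbf j$. On $S$, Hölder's inequality gives
$$\|j_2'1_S\|_p\le2M(\mathbb E|S|)^{1/p}+\|j_2^\flat\|_{2p}(\mathbb E|S|)^{1/(2p)}.$$
Choosing first $M$ large and then $\eta$ small, we obtain
$$\limsup_{m\to\infty}\|H^{1/p}j_2'\|_p\le\bar H^{1/p}(\kappa_p+2\varepsilon)/\Lambda. \tag{11}$$

*Step 3: from the flow to a coupling.* We use the superposition principle [2, Theorem 8.2.1]. It states that if a weakly continuous curve of probability measures $\rho_s$ solves $\partial_s\rho_s+\operatorname{div}(\rho_s\mathbf v_s)=0$, with $\iint|\mathbf v_s|^p\,d\rho_s\,ds<\infty$, then there is a random absolutely continuous path with marginals $\rho_s$ and velocity $\mathbf v_s$.

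Apply it to $\rho_s=(1-s)\rho+s\rho'$ and $\mathbf v_s=-r\mathbf j'/\rho_s$. The endpoints $(t,x)$ and $(t',x')$ of the path couple $\rho$ with $\rho'$. By (10), $|t-t'|\le(1+4\varepsilon)\Lambda r/(1-\delta)$ almost surely. By Jensen's inequality along the path, the mean of $|F^{-1}(x)-F^{-1}(x')|^p$ under this coupling is at most
$$(1-\delta)^{1-p}\,r^p\int_QH|j_2'|^p. \tag{12}$$

*Step 4: from the coupling to a permutation.* If $\nu=1$ we must specify the forecast. Split the block into $\lfloor\sqrt m\rfloor$ consecutive runs of nearly equal length. On a run of length $l$, forecast the sawtooth
$$F^{-1}(1/l),\ F^{-1}(2/l),\ \dots,\ F^{-1}(1).$$
Assign to its $k$th entry the rectangle formed by the run's time interval and $[(k-1)/l,k/l]$. This couples the points $(i/m,F(y_i))$ with $\lambda$, with displacement $O(m^{-1/2})=o(r)$.

For either $\nu$, compose the couplings from (4), Lemma 5(a), Step 3 and, if needed, the sawtooth. The result is a coupling of the $m$ readings with the $m$ forecast entries. Its time displacement is at most
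$$4\alpha+(1+4\varepsilon+o(1))\Lambda r\le(1+6\varepsilon+o(1))\Lambda r<w/m.$$
By Birkhoff's theorem it is an average of $w$-local permutations, one of which costs no more than the coupling does.

Since $F^{-1}$ is Lipschitz, Minkowski's inequality with (11) and (12) bounds the $L^p$ error per reading by $(1+o(1))\bar H^{1/p}(\kappa_p+2\varepsilon)r/\Lambda$. Apply (9) and let $\varepsilon\to0$. □

**Lemma 8 (from dual solutions to lower bounds).** *Uniformly in $n\ge w^2$, we have $R_\nu(w,n)\ge(1-o(1))\,\bar H^{1/p}\kappa_p\,\nu\log w/(2\pi w)$.*

*Proof.* Take $L=1$. Disjoint blocks of length $m$ cover all but a fraction $o(1)$ of the readings. We bound the cost of the readings in one block, uniformly over the block and the forecast. The permutation is allowed to cross block boundaries.

Let $\mathbf y$ be the forecast, so that $\mathbf y=\mathbf X'$ if $\nu=2$. Clipping $\mathbf y$ to the support of $f$ cannot increase the error, so we assume this has been done. Renumber so that the block is $\{1,\dots,m\}$, and for all indices put $z_i=(i/m,F(X_i))$ and $z_i'=(i/m,F(y_i))$. Let $\varphi=\omega\varphi_Y$ and $\eta$ be as in Lemma 3, with $\varphi$ extended by zero. Fix $0<\gamma<\eta(p-1)/3$.

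Combine Lemma 3(b) with the Gagliardo–Nirenberg inequality $\|g\|_{L^\infty}\le C\|g\|_{L^q}^{1-2/q}\|\nabla g\|_{L^q}^{2/q}$, for large $q$. By Markov's inequality, the bounds
$$\sup|\nabla\varphi|\le m^\gamma,\qquad\sup|D^2\varphi|\le m^{1/2-\eta} \tag{13}$$
fail with probability smaller than any power of $1/m$. The function $\varphi$ and its derivatives are always polynomially bounded in $m$, so we may ignore this failure.

*Step 1: a pointwise inequality.* Let $z=(t,x)$ and $z'=(t',x')$ satisfy $|t-t'|\le w/m$, and put $D=|F^{-1}(x)-F^{-1}(x')|/r$. Write $\Psi_x(\zeta)=H(x)\Psi(\zeta/H(x))$. We claim that, uniformly,
$$\frac{\varphi(z)-\varphi(z')}r\le(1+o(1))\big(D^p+\Psi_x(\nabla\varphi(z))\big)+o(1). \tag{14}$$
There are two cases.

- If $|x-x'|\le rm^{\eta/3}$, the Taylor remainder on the left is $O(m^{-\eta/3}\sqrt\ell)$ by (13). The linear term is at most $(1+o(1))(|\partial_t\varphi|+|\partial_x\varphi|H(x)^{-1/p}D)$. Young's inequality gives (14).
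- Otherwise $D\ge cm^{\eta/3}$ for a constant $c>0$, and the left side is at most $Cm^\gamma D\le D^p$.

Let $\sigma$ be an optimal permutation, and average (14) over the pairs $(z_i,z'_{\sigma(i)})$ with $1\le i\le m$. Since $\omega$ has compact support and $w/m\to0$, every other pair lies outside the support of $\varphi$. The left side therefore averages to
$$\frac1{mr}\sum_{i=1}^m\big(\varphi(z_i)-\varphi(z_i')\big), \tag{15}$$
which does not depend on $\sigma$.

*Step 2: the penalty term.* By [1] and (4), the empirical measure of $z_1,\dots,z_m$ can be coupled with $\lambda$ with expected displacement $O(r)$. Under this coupling, (13) bounds the expected $p'$th power of the change in $\nabla\varphi$ by $Cm^{\gamma(p'-1)}m^{1/2-\eta}r=o(1)$. Lemma 3(a) now gives
$$\mathbb E\,\frac1m\sum_{i=1}^m\Psi_{F(X_i)}(\nabla\varphi(z_i))\to\int_Q\mathbb E\,\Psi_x(\omega(z)Y)\,dz. \tag{16}$$
It also shows that $\mathbb E\,m^{-1}\sum_i|\nabla\varphi(z_i)|^{p'}$ is bounded.

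*Step 3: the pairing.* By this last bound, Taylor's formula, (4) and (13), replacing the times $i/m$ by $t_i$ changes the expected average of $\varphi(z_i)$ by $O(m^{-1/2})=o(r)$. The same holds for the forecast points if $\nu=2$. If $\nu=1$, Lemma 3(c) shows that both $\mathbb E\varphi(z_i')$ and $\mathbb E\int\varphi\,d\lambda$ are $o(r)$, whatever the forecast. In both cases (15) has expectation $r^{-1}\mathbb E\int\varphi\,d\xi+o(1)$.

Expanding $\varphi$ in cosines gives
$$\int\varphi\,d\xi=r\int_Q\nabla\varphi\cdot\nabla\varphi_0+\sum_{|k|\ge\sqrt m}\hat\varphi(k)\hat\xi(k).$$
For $j\ge2$, the last sum has expected absolute value at most $Cm^{(1-j)/2}\|D^j\varphi\|_2=O(m^{-2\eta(j-1)})$. This is $o(r)$ for large $j$. By Lemma 3(a), the expectation of (15) therefore tends to $\mathbb E[Y\cdot Z^0]\int_Q\omega$.

Combining this with (14) and (16), we obtain
$$\liminf\ \frac1{mr^p}\,\mathbb E\sum_{i=1}^m|X_i-y_{\sigma(i)}|^p\ \ge\int_Q\mathbb E\big[\omega(z)\,Y\cdot Z^0-\Psi_x(\omega(z)Y)\big]\,dz.$$
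Let $\omega(t,x)\to H(x)$ boundedly and almost everywhere. The right side tends to $\bar H\,\mathbb E[Y\cdot Z^0-\Psi(Y)]$. Lemma 2 and (9) finish the proof. □

## 6 Application to merging profiles

Given past profiles $\mathbf X^1,\dots,\mathbf X^N$, a PM forecast with limit $w$ is a minimiser of $\sum_jE_p^w(\mathbf X^j,\mathbf y)^p$. For $N=1$, the profile $\mathbf X^1$ is such a minimiser. Suppose that the past profiles and $\mathbf X$ are independent copies of the profile in Definition 2. Define the *risk* of a forecast $\mathbf y$ to be $(n^{-1}\mathbb E_{\mathbf X}E_p^w(\mathbf X,\mathbf y)^p)^{1/p}$.

**Corollary 1.** *Fix $w$ and $n$, and let $N\to\infty$. Almost surely, the risk of the PM forecast with limit $w$ tends to $R_1(w,n)$, while the risk of the pointwise mean tends to $\|X_1-\mathbb EX_1\|_p$. As $w\to\infty$ with $n\ge w^2$, the first of these limits is asymptotically half the error $R_2(w,n)$ of repeating one past profile.*

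*Proof.* Clipping shows that every minimiser has all its entries in the support of $f$. On this compact cube the functions $\mathbf y\mapsto E_p^w(\mathbf x,\mathbf y)^p$ are uniformly Lipschitz. The uniform law of large numbers therefore gives the first limit. The pointwise mean tends to the flat forecast $\mathbb EX_1$, on which permutations have no effect, and this gives the second. The final statement is Theorem 1. □

The gain is a factor of $2$, although doubling the variance of the noise might suggest $\sqrt2$. The extra $\sqrt2$ comes from Lemma 1: more noise also makes the fixed time limit relatively tighter.

It was observed in [7] that the PM forecast keeps improving as history is added, while the mean forecast does not. Corollary 1 shows that, for large $w$, a long history can favour the PM forecast over the mean even when the data have no daily pattern.

## 7 Conclusions

We determined the leading term of the least adjusted error attainable on independent, identically distributed readings with a continuous positive density on a compact interval. The result holds for $1<p<\infty$, as $w\to\infty$ with $n\ge w^2$. Sawtooth forecasts attain it asymptotically, and repeating a past profile doubles it.

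The constant is explicit for $p=2$. For other exponents, including the value $p=4$ used in [7], we have characterised it but not evaluated it. We have not treated $p=1$. We also give no rate of convergence, so the theorem is not a numerical estimate for the small windows used with daily meter data.
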